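# THE NUMBER OF COMPARISONS NEEDED TO FIND AN OPTIMAL FACE OF A BASE POLYHEDRON

Claude

*Autonomous unpublished manuscript*

**Abstract** The greedy algorithm maximizes a linear function over the base polyhedron of a submodular system on $n$ elements by sorting the $n$ weights. We determine how much of this sorting is necessary when the system is known in advance and only comparisons between weights are counted. If the base polyhedron has $\nu\ge1$ extreme points, at least $\log_2\nu$ comparisons are needed. We show that a deterministic algorithm finds the whole optimal face with
$$\log_2\nu+O\big(\sqrt{n\log\nu}+n\log\log n\big)$$
comparisons. Thus the information bound is asymptotically exact whenever $\log\nu$ grows faster than $n\log\log n$. We also prove an upper bound theorem. For $2n\le m\le2^n$, the largest number of faces of a pointed base polyhedron with at most $m$ facets is $(\Theta(\log(m/n)))^n$. It follows that for $n^2\le m\le2^n$ the worst-case number of comparisons over these polyhedra is $\Theta(n\log\log m)$. No bound on the computation between comparisons is claimed.

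## 1. Introduction

Let $E$ be a set of $n\ge4$ elements and $\mathcal D$ a family of subsets of $E$ that contains $\emptyset$ and $E$ and is closed under union and intersection. Let $f:\mathcal D\to R$ satisfy $f(\emptyset)=0$ and $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y\in\mathcal D$. The *submodular system* $(\mathcal D,f)$ has the *base polyhedron*

$$B(f)=\{x\in R^E\mid x(X)\le f(X)\ (X\in\mathcal D),\ x(E)=f(E)\},\tag{1.1}$$

where $x(X)=\sum_{e\in X}x(e)$. We assume throughout that $B(f)$ is pointed, and write $\nu(f)$ for its number of extreme points. Logarithms are to the base 2, and all implied constants are absolute.

For weights $w\in R^E$ consider the problem

$$\text{maximize }\ w\cdot x\quad\text{subject to }\ x\in B(f).\tag{1.2}$$

The greedy algorithm [4], [8] solves it by sorting the weights, which takes about $n\log n$ comparisons. Usually, however, many orders of the weights give the same solution. Let $\gamma(f)$ be the least worst-case number of comparisons between weights with which a deterministic algorithm that knows $(\mathcal D,f)$ can find the optimal face of (1.2) or report unboundedness. Special choices of $(\mathcal D,f)$ give sorting, finding the $k$ largest weights, finding a minimum spanning tree, and finding the maximum of each set in a given family.

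The main result of this paper is that, for every such system,

$$\log\nu(f)\ \le\ \gamma(f)\ \le\ \log\nu(f)+O\big(\sqrt{n\log\nu(f)}+n\log\log n\big).\tag{1.3}$$

Since $\nu(f)\le n!$, the number of extreme points always determines $\gamma(f)$ up to an additive $O(n\sqrt{\log n})$. If $\dim B(f)=n-1$, then $n-1$ is also a lower bound, and (1.3) determines $\gamma(f)$ within a factor $O(\log\log n)$.

Our second result bounds the number of faces by the number of facets. If $B(f)$ has at most $m$ facets, where $m\ge2n$, then it has at most

$$\big(144\lceil\log(2m/n)\rceil\big)^n\tag{1.4}$$

nonempty faces. For $m\le2^n$ this is best possible apart from the constant 144. By contrast, a general polytope of dimension $n-1$ with $m$ facets can have at least $(m/n)^{\lfloor(n-1)/2\rfloor}$ extreme points (see [17]).

Section 2 collects the facts about faces that we need. They come from Fujishige's characterization of the faces of $B(f)$ [6] and from the poset of an extreme point of Bixby, Cunningham and Topkis [3]. We prove (1.3) in Section 3 and (1.4) in Section 4. Section 5 discusses consequences and limitations.

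The model for (1.3) is Fredman's theorem [5] that a linear order known to belong to a set $\Gamma$ can be identified with $\log|\Gamma|+2n$ comparisons. See [14] and [2] for sorting under partial orders and antimatroids. Those results identify the entire order, so they do not apply when many orders give the same extreme point.

For problems of the latter kind, bounds near the information bound have been obtained in particular cases. A linear number of comparisons suffices for minimum spanning trees. This was shown with randomization by Karger, Klein and Tarjan [15], and recently without it by Khanna, Putterman and Song (see [9, Section 22]). For the set maxima problem [12], Goddard, Kenyon, King and Schulman [11] gave a randomized algorithm that is optimal, up to a constant factor, in terms of the numbers of sets and elements.

The closest earlier result is the recent deterministic $O(n\log\log n)$ bound for the maxima of $n$ sets [1]. That paper also verifies a partial order or a proposed optimal matroid base within the same bound. Estimate (1.3) contains these $O(n\log\log n)$ bounds, but it does not recover the linear bound for spanning trees. To the author's knowledge, it is the first estimate of this kind valid for all base polyhedra.

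## 2. Definitions and Preliminaries

**Rankings and Extreme Points**

Since $B(f)$ is pointed, $\mathcal D$ is the family of ideals of a partial order $\preceq_{\mathcal D}$ on $E$ [6, Section 2].

A *ranking* is a bijection $\rho:E\to\{1,\dots,n\}$. We say that $e$ *precedes* $e'$ if $\rho(e)<\rho(e')$. A ranking is *admissible* if all the sets $X_i=\{e\mid\rho(e)\le i\}$ belong to $\mathcal D$, that is, if it is a linear extension of $\preceq_{\mathcal D}$. For an admissible $\rho$ put

$$b_\rho(e)=f(X_{\rho(e)})-f(X_{\rho(e)-1})\qquad(e\in E).\tag{2.1}$$

We write $\chi_e$ for the unit vector of $e$. Faces are always nonempty.

**Lemma 2.1** ([6, Theorems 2.3, 2.4, 3.2 and 3.4]; see also [3], [8]).

(i) The extreme points of $B(f)$ are the vectors $b_\rho$ with $\rho$ admissible.

(ii) For an extreme point $b$, the sets $X\in\mathcal D$ with $b(X)=f(X)$ are the ideals of a partial order $\preceq_b$ on $E$. A ranking $\rho$ is admissible with $b_\rho=b$ if and only if it is a linear extension of $\preceq_b$.

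(iii) The cone $K_b$ generated by $B(f)-b$ is generated by the vectors

$$\chi_{e'}-\chi_e\qquad(e\prec_b e').\tag{2.2}$$

(iv) For every face $F$ there is a unique partition $\Pi(F)$ of $E$ such that the affine hull of $F$ is a translate of

$$\{y\in R^E\mid y(C)=0\ \ (C\in\Pi(F))\}.\tag{2.3}$$

In particular, $\dim F=n-|\Pi(F)|$.

Part (iii) is Tomizawa's description of extreme rays, applied to the lattice in (ii). We call the members of $\Pi(F)$ the *blocks* of $F$.

**Faces at an Extreme Point**

Once an extreme point $b$ is fixed, *connected sets* and *components* refer to the comparability graph of $\preceq_b$. For a face $F$ and $c\in R^E$, let $F[c]$ be the set of maximizers of $c\cdot x$ over $F$.

**Lemma 2.2.** Let $F$ be a face containing the extreme point $b$.

(i) Every block of $F$ is connected.

(ii) Suppose that $c(e)\ge c(e')$ whenever $e\prec_b e'$ and $e,e'$ lie in the same block of $F$. Then $F[c]$ is a face containing $b$. Its blocks are the components of the sets $\{e\in C\mid c(e)=\lambda\}$, where $C\in\Pi(F)$ and $\lambda\in R$.

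*Proof:* The cone $K_F$ generated by $F-b$ is a face of $K_b$ with linear span (2.3). It is therefore generated by the vectors (2.2) that lie in (2.3), namely those with $e,e'$ in the same block. These vectors span (2.3), which gives (i).

Under the hypothesis of (ii), $c\cdot y\le0$ for each of these generators $y$. Hence $b\in F[c]$, and $K_{F[c]}$ is generated by those with $c(e)=c(e')$. Their span is the space (2.3) belonging to the stated partition. Q.E.D.

Although the lemma describes $F[c]$ in terms of $b$, this face depends only on $F$ and $c$. An algorithm can therefore compute it without knowing $b$.

**Comparison Algorithms**

A comparison of $e$ and $e'$ tells whether $w(e)$ is smaller than, equal to, or larger than $w(e')$. An algorithm is a decision tree of such comparisons, and the tree may depend on $(\mathcal D,f)$ in any way.

In the *ranking problem* the unknown is a ranking $\rho$, and a comparison tells which of two elements precedes the other. The task is to output $b_\rho$ or to report that $\rho$ is not admissible.

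**Lemma 2.3.** An algorithm for the ranking problem gives an algorithm that, with the same comparisons, finds the optimal face of (1.2) or reports unboundedness. Moreover,

$$\gamma(f)\ge\max\{\log\nu(f),\ \dim B(f)\}.\tag{2.4}$$

*Proof:* Consider a leaf with output $b$ in a tree for the ranking problem. Every ranking consistent with the answers on the path to this leaf is a linear extension of $\preceq_b$. A partial order is the intersection of its linear extensions. Hence:

$(*)$ Every relation $e\prec_b e'$ follows by transitivity from the answers on the path.

Given $w$, let $\rho$ rank $E$ by nonincreasing weight, with ties broken by a fixed linear extension of $\preceq_{\mathcal D}$. Run the tree on $\rho$.

If $\rho$ is not admissible, there are $e\prec_{\mathcal D}e'$ with $w(e')>w(e)$. Then (1.2) is unbounded along the recession direction $\chi_{e'}-\chi_e$.

Otherwise the tree outputs $b=b_\rho$. By Lemma 2.2, the optimal face $B(f)[w]$ contains $b$ and is determined by $b$ and the pairs $e\prec_b e'$ with $w(e)=w(e')$. By $(*)$, every pair $e\prec_b e'$ is joined by a chain of compared pairs along which $w$ is nonincreasing. We have $w(e)=w(e')$ exactly when all these comparisons were ties. Thus the optimal face is known.

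Conversely, an algorithm for (1.2) solves the ranking problem when applied to $w=-\rho$. The resulting binary tree has at least $\nu(f)$ leaves. By $(*)$ and Lemma 2.2 (i), the graph of pairs compared on a path with output $b$ has at most $|\Pi(B(f))|$ components. It therefore has at least $\dim B(f)$ edges. Q.E.D.

## 3. The Number of Comparisons

We shall approach the optimal extreme point through a chain of faces, cutting every large block at its median. Carried out directly, this can take order $n\log n$ comparisons even when $\nu(f)\le2^n$. The proof of (1.3) has two parts. The descent has few possible histories, and any procedure of this kind with few histories can be simulated with few comparisons.

We begin with the counting lemma. Its proof uses the familiar device of counting forests by the volume of a root polytope (cf. [18]).

**Lemma 3.1.** For an extreme point $b$ and an integer $L\ge1$, there are at most $(4(L+1))^n$ sequences of faces

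$$F_1\supseteq F_2\supseteq\cdots\supseteq F_L\ni b.\tag{3.1}$$

*Proof:* Let $d=\dim B(f)$. We may assume $d\ge1$. Triangulate the pointed cone $K_b$ into simplicial cones generated by vectors (2.2).

Delete one coordinate from each block of $B(f)$. This maps the span of $K_b$ isomorphically onto $R^d$. For each maximal cone of the triangulation, the origin and the images of its $d$ generators span a lattice simplex of volume at least $1/d!$. These simplices have disjoint interiors. They lie in the $\ell_1$-ball of radius 2, whose volume is $4^d/d!$. Hence there are at most $4^d$ maximal cones.

The triangulation restricts to a triangulation of each face of $K_b$. Given (3.1), choose a maximal simplicial cone of $K_{F_L}$. Extend it successively to maximal simplicial cones of $K_{F_{L-1}},\dots,K_{F_1},K_b$. We obtain a maximal cone whose generators in $K_{F_i}$ span the linear hull of $K_{F_i}$, for every $i$.

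Label each of its generators by the number of indices $i$ for which it lies in $K_{F_i}$. The cone and its labels determine the affine hull of every $F_i$, and hence the sequence (3.1). There are at most $4^d(L+1)^d$ labelled cones. Q.E.D.

A *selection query* is a pair $(C,k)$ with $C\subseteq E$ and $1\le k\le|C|$. Its answer for a ranking $\rho$ is $(p,A)$, where the *selected element* $p$ is the $k$-th element of $C$ and $A$ is the set of elements of $C$ preceding $p$.

Let $\Omega$ be a set of rankings. A *selection procedure* on $\Omega$ is a deterministic rule that chooses each query from the earlier answers and halts for every $\rho\in\Omega$. The *record* $h(\rho)$ consists of the queries, their answers, and the ranks $\rho(p)$ of the selected elements. These ranks belong to the record, although the procedure does not see them.

The next theorem does not involve submodularity. Its proof combines weighted insertion as in [5], the search rule of Gilbert and Moore [10], and multiplicative penalties as in [16]. The choice of the element to be examined follows the idea used for selection among uncertain values in [13].

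**Theorem 3.2.** Consider a selection procedure on $\Omega$. Give its records positive masses $\mu(h)$ with sum at most 1, and let $t\ge4$ be an integer. There is a deterministic algorithm that, for every $\rho\in\Omega$, answers all the queries of the procedure with at most

$$\Big(1+\frac4t\Big)\log\frac1{\mu(h(\rho))}+6tn\tag{3.2}$$

comparisons in total.

*Proof:* *The list.* The algorithm maintains a set $S\subseteq E$ whose internal order is known. We view it as a list between two dummy members $\bot$ and $\top$, with $\rho(\bot)=0$ and $\rho(\top)=n+1$. A *gap* is the space between two consecutive members.

For each $e\notin S$ the algorithm keeps members $\operatorname{lo}(e)$ and $\operatorname{hi}(e)$ for which it knows

$$\rho(\operatorname{lo}(e))<\rho(e)<\rho(\operatorname{hi}(e)).\tag{3.3}$$

The gaps between these two members form the *range* of $e$. Initially $S=\emptyset$, $\operatorname{lo}(e)=\bot$ and $\operatorname{hi}(e)=\top$. All this information is kept from one query to the next.

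*Scenarios.* A *scenario* is a pair $(h,r)$. Here $h$ is a record, and $r$ is a strictly increasing integer function on the list with $r(\bot)=0$ and $r(\top)=n+1$. The *true scenario* consists of $h(\rho)$ and the restriction of $\rho$ to the list. Each scenario has a mass. Initially there is one scenario for each record $h$, with mass $\mu(h)$.

Fix a record $h$ and an element $e$, and consider all queries of $h$ whose set contains $e$. Let $l_h(e)$ be the largest recorded rank of a selected element of these queries that precedes or equals $e$, or 0 if there is none. Let $u_h(e)$ be the smallest recorded rank of one that follows or equals $e$, or $n+1$ if there is none. Both numbers can be read from $h$, and

$$l_{h(\rho)}(e)\le\rho(e)\le u_{h(\rho)}(e).\tag{3.4}$$

In a scenario $(h,r)$, an element $e\notin S$ is *open on the left* if $r(\operatorname{lo}(e))<l_h(e)$. It is *open on the right* if $r(\operatorname{hi}(e))>u_h(e)$. The scenario *predicts* one gap in the range of $e$, as follows.

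(a) If $e$ is open on the left, it predicts the last gap whose left end has $r$-value less than $l_h(e)$.

(b) If $e$ is open only on the right, it predicts the first gap whose right end has $r$-value greater than $u_h(e)$.

(c) Otherwise it predicts the first gap.

*Probes.* All comparisons are made in the following operation, called a *probe* of $e\notin S$. Number the gaps in the range of $e$ in order, and let $\pi_j$ be the fraction of the total mass that predicts the $j$-th gap. Put

$$z_j=\pi_1+\cdots+\pi_{j-1}+\pi_j/2.\tag{3.5}$$

Partition $[0,1]$ into $2^t$ intervals of equal length, and group the gaps according to the interval containing $z_j$. Each group consists of consecutive gaps. Binary search among the list members separating the groups finds the group containing $e$ with at most $t$ comparisons. This group becomes the new range of $e$. There are two cases.

Suppose first that the group consists of gaps $i,\dots,j$ with $i<j$. Then

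$$\pi_i+\cdots+\pi_j\le2(z_j-z_i)\le2^{1-t}.\tag{3.6}$$

We *penalize* every scenario whose prediction was outside the group by multiplying its mass by $2^{-t}$. The total mass is thereby multiplied by at most $2^{1-t}+2^{-t}<2^{2-t}$.

Suppose next that the group is a single gap, between members $a$ and $a'$. We insert $e$ into the list and impose no penalty. For each scenario $(h,r)$ put $s=r(a')-r(a)-1$. If $s=0$, discard the scenario. Otherwise replace it by its $s$ extensions $r(e)=r(a)+j$, $1\le j\le s$. Give the $j$-th extension the fraction

$$\frac{\mathrm{Cat}_{j-1}\,\mathrm{Cat}_{s-j}}{\mathrm{Cat}_s},\qquad\text{where }\ \mathrm{Cat}_s=\frac1{s+1}\binom{2s}{s},\tag{3.7}$$

of the mass. By the recurrence for the Catalan numbers these fractions sum to 1, so the total mass does not increase.

*Answering a query.* Let $(C,k)$ be the current query and $p$ its unknown selected element. Call the gaps and the elements of $S$ *cells*, ordered as they occur along the list. The *possible cells* of $e\notin S$ are all the cells strictly between $\operatorname{lo}(e)$ and $\operatorname{hi}(e)$. The only possible cell of $e\in S$ is $e$ itself.

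Among the first possible cells of the elements of $C$, counted with multiplicity, let $\alpha$ be the $k$-th earliest. Define $\beta$ in the same way from the last possible cells. The cell containing $p$ is the $k$-th earliest of the actual cells, so it lies in $[\alpha,\beta]$.

At least $k$ elements of $C$ have their first possible cell at or before $\alpha$. At most $k-1$ have their last possible cell before $\beta$. Hence some element of $C$ has all of $[\alpha,\beta]$ among its possible cells.

As long as there is such an element outside $S$, we probe one and recompute $\alpha$ and $\beta$. When there is none, such an element exists in $S$, so $\alpha=\beta=p\in S$. No element of $C-S$ then has $p$ as a possible cell. The position of every element of $C$ relative to $p$ is therefore known, and the query is answered.

*The mass of the true scenario.* Whenever $e$ is probed, its possible cells include the cell containing $p$. Thus

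$$\rho(\operatorname{lo}(e))<\rho(p)<\rho(\operatorname{hi}(e)).\tag{3.8}$$

If $p$ precedes or equals $e$, then $l_{h(\rho)}(e)\ge\rho(p)$. Otherwise $u_{h(\rho)}(e)\le\rho(p)$. So in the true scenario $e$ is open on at least one side, and the prediction is made by (a) or (b).

Suppose that the true scenario is penalized after using (a). By (3.4), the gap containing $e$ is not before the predicted gap. The new range contains the former and excludes the latter, so it lies wholly after the predicted gap. By the choice in (a), we now have $\rho(\operatorname{lo}(e))\ge l_{h(\rho)}(e)$. Since $\operatorname{lo}(e)$ only moves forward, $e$ is never again open on the left. In the same way, after a penalty under (b), $e$ is never again open on the right. Consequently the true scenario is penalized at most $2n$ times in the whole run.

The factors (3.7) received by the true scenario telescope to $\prod_g\mathrm{Cat}_{s(g)}/\mathrm{Cat}_n$. Here $g$ runs over the current gaps, and $s(g)$ is the number of elements lying in $g$. This quotient is at least $4^{-n}$. Hence the mass of the true scenario is always at least

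$$\mu(h(\rho))\,2^{-2tn}\,4^{-n}.\tag{3.9}$$

After $N$ probes without insertion, the total mass is at most $2^{(2-t)N}$. Comparing this with (3.9) gives

$$N\le\frac{\log(1/\mu(h(\rho)))+2(t+1)n}{t-2}.\tag{3.10}$$

At most $n$ probes end in insertion. The algorithm therefore terminates, and it makes at most $t(N+n)$ comparisons. For $t\ge4$ we have $t/(t-2)\le1+4/t\le2$ and $4(t+1)+t\le6t$, which gives (3.2). Q.E.D.

We now describe the descent. Put $L=\lceil\log n\rceil\ge2$ and $F_0=B(f)$. Call a block *large* if it has at least $L$ elements. For $i=1,\dots,L$ perform the following round.

> For each large block $C$ of $F_{i-1}$, in a fixed order, ask the query $(C,\lceil|C|/2\rceil)$. If the answer is $(p,A)$, put $c_i=2$ on $A$ and $c_i(p)=1$. Put $c_i=0$ on all remaining elements of $E$, and let $F_i=F_{i-1}[c_i]$.

**Lemma 3.3.** The descent is a selection procedure on the admissible rankings, and it has the following properties.

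(i) The face $F_L$ contains $b_\rho$, and all its blocks have fewer than $L$ elements.

(ii) For each extreme point $b$, the rankings with $b_\rho=b$ give at most $M=(144(L+1))^n$ different records.

*Proof:* Let $b=b_\rho$, and suppose that $b\in F_{i-1}$. Within each block, $c_i$ is nonincreasing along $\rho$, and $\rho$ extends $\preceq_b$. By Lemma 2.2, $F_i$ is a face containing $b$. Blocks that are not large remain unchanged. A large block $C$ is replaced by $\{p\}$, the components of $A$, and the components of $C-A-\{p\}$. Each of these has at most $|C|/2$ elements. This proves (i).

Two different queried blocks are either disjoint or nested. In the latter case their sizes differ by a factor of at least 2. For each $j\ge0$, the queried blocks with $2^jL\le|C|<2^{j+1}L$ are therefore disjoint. Summing over $j$, we see that there are at most $2n/L$ queries.

Now fix $b$. By Lemma 3.1 there are at most $(4(L+1))^n$ sequences $F_1,\dots,F_L$, and such a sequence determines the queries. To specify the answers, it suffices to say of each newly formed block whether it precedes, consists of, or follows the selected element. The blocks that occur form a laminar family with fewer than $2n$ members, so there are at most $3^{2n}$ choices. The ranks of the selected elements can be chosen in at most $n^{2n/L}\le4^n$ ways. The product of the three bounds is $M$. Q.E.D.

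We can now prove the main theorem, in a form that allows some extreme points to be favored over others.

**Theorem 3.4.** Let $B(f)$ be a pointed base polyhedron on $n\ge4$ elements, let $q$ be a positive probability distribution on its extreme points, and let $0<\varepsilon\le1$. There is a deterministic algorithm, depending on $(\mathcal D,f)$, $q$ and $\varepsilon$, with the following behavior for every $w\in R^E$.

(i) If (1.2) is unbounded, it reports this after $O(n\log\log n)$ comparisons.

(ii) Otherwise it finds the optimal face and an extreme point $b$ of that face with at most

$$(1+\varepsilon)\log\frac1{q(b)}+O\Big(\frac n\varepsilon+n\log\log n\Big)\tag{3.11}$$

comparisons.

*Proof:* By Lemma 2.3 it suffices to solve the ranking problem. First suppose that $\rho$ is known to be admissible. For each record $h$ of the descent put

$$\mu(h)=\frac1M\max\{q(b_\sigma)\mid\sigma\text{ is admissible and }h(\sigma)=h\}.\tag{3.12}$$

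By Lemma 3.3 (ii) these masses have sum at most 1. Also

$$\log\frac1{\mu(h(\rho))}\le\log\frac1{q(b_\rho)}+n\log(144(L+1)).\tag{3.13}$$

Theorem 3.2 with $t=\lceil4/\varepsilon\rceil$ therefore finds $F_L$ within the bound (3.11).

Next sort each block of $F_L$, using at most $n\lceil\log L\rceil$ further comparisons. Let $-c(e)$ be the position of $e$ in its block. By Lemma 2.2, $F_L[c]$ contains $b_\rho$ and has only singleton blocks. Hence $F_L[c]=\{b_\rho\}$.

This proves the theorem when $\mathcal D=2^E$, since every ranking is then admissible. For general $\mathcal D$ we first test admissibility by means of this special case. For $X\subseteq E$ define

$$g(X)=|\{e\in E\mid e\preceq_{\mathcal D}e'\text{ for some }e'\in X\}|.\tag{3.14}$$

This is a coverage function, so it is monotone and submodular on $2^E$. The extreme points of $B(g)$ are nonnegative integer vectors with sum $n$, and hence $\nu(g)\le4^n$. With the uniform distribution and $\varepsilon=1$, we find the extreme point of $B(g)$ belonging to $\rho$ in $O(n\log\log n)$ comparisons.

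We have $g(X)=|X|$ exactly when $X\in\mathcal D$. By (2.1), $\rho$ is admissible if and only if the extreme point found has all coordinates equal to 1. Q.E.D.

**Corollary 3.5.** Every pointed base polyhedron on $n\ge4$ elements satisfies (1.3). In particular, $\gamma(f)/\log\nu(f)\to1$ along any sequence of systems for which $\log\nu(f)/(n\log\log n)\to\infty$.

*Proof:* The lower bound is (2.4). For the upper bound take $q$ uniform in Theorem 3.4. Use $\varepsilon=1$ if $\log\nu(f)\le n$, and $\varepsilon=\sqrt{n/\log\nu(f)}$ otherwise. Q.E.D.

## 4. The Number of Faces

We now bound $\nu(f)$ in terms of the number of facets. The key fact is that a connected poset can either be cut into two large connected parts or be broken into small parts in a single step.

**Lemma 4.1.** Let $C$ be a connected finite poset with $|C|\ge k\ge2$. Then at least one of the following holds.

(i) There is an ideal $I$ such that $I$ and $C-I$ are both connected and both have at least $k$ elements.

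(ii) There are ideals $A$ and $A\cup\{p\}$, with $p\notin A$, such that all components of $A$ and of $C-A-\{p\}$ have fewer than $k$ elements.

*Proof:* In a linear extension of $C$, take the shortest initial segment that has a component $N$ with at least $k$ elements. Write it as $A\cup\{p\}$, where $p$ is its last element. All components of $A$ have fewer than $k$ elements. Hence (ii) holds unless $C-A-\{p\}$ has a component $N'$ with at least $k$ elements.

In that case let $T$ be the component of $C-N$ containing $N'$, and put $I=C-T$. The set $N$ is an ideal, being a component of an ideal. Thus $C-N$ and its component $T$ are closed upward, and $I$ is an ideal.

Since $C$ is connected, every component of $C-N$ is adjacent to $N$. So $I$, which consists of $N$ and the components other than $T$, is connected. As $I\supseteq N$ and $T\supseteq N'$, (i) holds. Q.E.D.

**Theorem 4.2.** Let $m\ge2n$ and $k=\lceil\log(2m/n)\rceil$. A pointed base polyhedron on $n$ elements with at most $m$ facets has at most $(18k)^n$ extreme points and at most $(144k)^n$ faces. If also $m\le2^n$, there is a bounded base polyhedron on $n$ elements with at most $m$ facets and at least $(\lfloor\log(m/n)\rfloor/6)^n$ extreme points.

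*Proof:* *Upper bound.* We describe an arbitrary extreme point $b$ in three steps.

Start with $F=B(f)$. Suppose that some block $C$ of $F$, ordered by $\preceq_b$, has an ideal $I$ as in Lemma 4.1 (i). Replace $F$ by its face on which $x(I)$ is largest. By Lemma 2.2 the new face contains $b$, and $C$ is replaced by the two blocks $I$ and $C-I$. The dimension thus drops by exactly one. Repeat this as long as possible. Each repetition increases the number of blocks with at least $k$ elements, so there are at most $n/k$ repetitions.

A facet of a face $F$ is the intersection of $F$ with a facet of $B(f)$. The final $F$ is therefore the intersection of $B(f)$ with at most $n/k$ facets. Since $m/n\le2^k$ and $3k\le3^k$, the number of possibilities for $F$ is at most

$$\sum_{0\le j\le n/k}\binom mj\le\Big(\frac{3mk}{n}\Big)^{n/k}\le(3k\,2^k)^{n/k}\le6^n.\tag{4.1}$$

Second, every block of $F$ with at least $k$ elements now satisfies Lemma 4.1 (ii). In each such block put $c=2$ on $A$ and $c(p)=1$, and put $c=0$ everywhere else. By Lemma 2.2, $F'=F[c]$ contains $b$ and has only blocks with fewer than $k$ elements. There are at most $3^n$ possibilities for $c$.

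Third, number each block of $F'$ along a linear extension of $\preceq_b$, and let $-c'(e)$ be the number given to $e$. Then $F'[c']=\{b\}$, and there are at most $k^n$ possibilities for $c'$.

The triple $(F,c,c')$ determines $b$, so $\nu(f)\le(18k)^n$. Every face contains an extreme point. By Lemma 3.1 with $L=1$, each extreme point lies in at most $8^n$ faces. This gives the bound on the number of faces.

*Lower bound.* Put $s=\lfloor\log(m/n)\rfloor$, so that $1\le s\le n$. Partition $E$ as evenly as possible into $\lceil n/s\rceil$ sets $E_i$. Their sizes lie between $s/2$ and $s$. Define

$$f(X)=\sum_i|X\cap E_i|\,|E_i-X|\qquad(X\subseteq E).\tag{4.2}$$

Then $B(f)$ is a product of permutohedra. It has $\sum_i(2^{|E_i|}-2)\le n2^s\le m$ facets and $\prod_i|E_i|!\ge(s/6)^n$ extreme points. Q.E.D.

Combining this with Corollary 3.5, we obtain the worst case for a given number of facets.

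**Corollary 4.3.** For $n^2\le m\le2^n$, let $\Gamma(n,m)$ be the maximum of $\gamma(f)$ over the pointed base polyhedra on $n$ elements with at most $m$ facets. Then

$$n\log\log m-O(n)\le\Gamma(n,m)\le n\log\log m+O\big(n\sqrt{\log\log m}+n\log\log n\big).\tag{4.3}$$

In particular, $\Gamma(n,m)=\Theta(n\log\log m)$ as $n\to\infty$.

*Proof:* In this range $\frac12\log m\le\log(m/n)\le\log m$. By Theorem 4.2, the maximum of $\log\nu(f)$ is $n\log\log m+O(n)$. Now apply (1.3). Q.E.D.

## 5. Remarks on Algorithmic Aspects and Related Topics

Theorem 3.4 also gives an average-case estimate for every distribution of the weights. Suppose that $w$ is drawn from a known distribution under which the weights are distinct and (1.2) is bounded. Let $H$ be the entropy of the optimal extreme point. Every algorithm needs at least $H$ comparisons on average. Take for $q$ the average of the uniform distribution and the distribution of the optimal extreme point, and choose $\varepsilon$ as in Corollary 3.5 with $H$ in place of $\log\nu(f)$. Then the expected number of comparisons is at most

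$$H+O\big(\sqrt{nH}+n\log\log n\big).\tag{5.1}$$

No independence of the weights is required.

For nonempty sets $S_1,\dots,S_s\subseteq E$, let $f(X)$ be the number of sets $S_i$ that meet $X$. Then $B(f)$ is the vector sum of the simplices $\operatorname{conv}\{\chi_e\mid e\in S_i\}$. An extreme point of a vector sum decomposes uniquely into extreme points of the summands. So $\nu(f)$ is the number of possible lists of maxima of $S_1,\dots,S_s$ for distinct weights, and (1.3) estimates the complexity of the set maxima problem for each individual family. Since $\nu(f)\le\binom{n+s-1}{n-1}$, the case $s=n$ gives the bound of [1].

A generalized polymatroid, and in particular the polytope of independent vectors of a polymatroid, becomes a base polyhedron when one coordinate is added [7]. Give the new element weight zero. Then (1.3) holds for pointed generalized polymatroids as well, provided that comparisons of a weight with zero are allowed and counted.

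Like Fredman's theorem, Theorem 3.4 is a statement about decision trees. The algorithm uses complete knowledge of $(\mathcal D,f)$ and maintains at least exponentially many scenarios. We do not know whether the same number of comparisons can be attained efficiently for useful representations of $f$.

Some error term of order at least $n$ is necessary in (1.3), since a simplex has $n$ extreme points and requires $n-1$ comparisons. The term $n\log\log n$ arises from the labels in Lemma 3.1 and from sorting the final blocks. Whether $\gamma(f)=O(n+\log\nu(f))$ holds for every pointed base polyhedron is not settled here.
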